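\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Rlin}{R_{\rm lin}}
\newcommand{\Ropt}{R_{\star}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\range}{range}
\def\trans{^{\rm T}}

\title{Linear Estimation with Calibration Is Minimax\\ up to a Sharp Factor of $2\ln d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
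\maketitle

\begin{abstract}
A learner often has a random sample of a population together with some aggregates of it, such as census totals or label proportions. The usual way to combine them is a linear estimator. We determine how much an arbitrary estimator can gain over linear ones in worst-case mean squared error. With $d$ known totals, the largest possible gain is a factor of $2\ln d+O(\ln\ln d)$. The upper bound does not depend on the population size, the sampling design or the noise levels. It holds for bounded values, and more generally for quadratically convex parameter sets, and a convex program produces the estimator. The matching lower bound uses only exact subgroup totals and a uniform sample of clusters. If the observations are nonrandom and noiseless, the largest gain is $\ln d+O(\ln\ln d)$, so random sampling doubles the possible advantage of nonlinearity. The main tool is a bounded prior built from infinitely many clipped Gaussian layers, each of which hides the clipping error of the preceding layer from the totals.
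\end{abstract}

\section{Introduction}

Many data sets come in two parts: individual records for a sample, and aggregates for the whole population. A survey may be supplemented by census totals, a partly labeled data set by the label proportions of some groups \cite{quadrianto}, and an incomplete matrix by its column means. Using known totals to adjust an estimate is called calibration \cite{deville}. The simplest adjustments are linear in the data. A nonlinear method can also exploit the interaction between the totals and the bounds on individual values, and it is natural to ask what this is worth.

Chen, Valiant and Valiant \cite{cvv} introduced a framework suited to the question. The values of $n$ units are bounded but otherwise arbitrary, and the sample and the target are drawn from a known distribution. They gave a semidefinite program whose estimator is within a factor $\pi/2$ of the best linear estimator. They asked how far linear estimators can be from unrestricted ones, and conjectured a constant factor. Their model has no totals. Recent design-based work studies minimax estimation of bounded outcomes among unbiased estimators \cite{aronow} and in randomized experiments \cite{sudijono,karwa}.

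More is known for a fixed design with Gaussian noise. Affine estimators are within a factor $1.25$ of minimax for one fixed linear functional over a convex set \cite{donoho}. The same factor holds for estimating a whole vector in a box, or in a quadratically convex set, when the coordinates are observed separately \cite{dlm}. For general linear observations, Juditsky and Nemirovski \cite{jn1,jn2} proved near-optimality up to a factor that is logarithmic in the inverse risk and in the number of constraints defining the parameter set. For a box this number is $n$. With $d$ fixed noiseless measurements, the general bound of information-based complexity is free of $n$, but it is of order $d$ in squared error \cite{creutzig}. These results do not say what a few totals cost in a very large, randomly sampled population.

We answer the question of \cite{cvv} in the presence of totals. As an illustration, suppose that a platform knows the mean rating in each of $d$ overlapping groups of users. It collects individual ratings by a complicated referral scheme and wants the mean of a further group. We show that a suitable linear combination of the collected ratings and the group means is within a factor $(2+o(1))\ln d$ of every estimator, however many users there are and whatever the scheme. We also show that the constant $2$ cannot be lowered. In particular, no universal constant factor survives calibration. Finally, we show that the sharp constant is $1$ when the observations are nonrandom and noiseless. To our knowledge, the bound free of $n$ for random designs and both sharp constants are new.

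Several ingredients are borrowed. The estimator comes from the relaxation used in \cite{cvv,jn1}. Our bound on the Bayes risk is an inequality of van Trees type \cite{gill}. Alternating truncation and correction is a classical device in analysis. In the fixed noiseless case, the logarithmic order is closely related to the work of Kisliakov and Pisier on Grothendieck's theorem for quotients of $L_1$ \cite{kisliakov,pisier}, and there we claim only the sharp constant. Our hard instance builds on the polytopes that give logarithmic gaps for semidefinite relaxations \cite{nrt}. The main new step is a correction that works for all samples and all systems of totals under a single prior.

\textit{Notations}. Let $[n]=\{1,\ldots,n\}$. We write $\norm{\cdot}$ for the Euclidean norm, $\circ$ for the entrywise product, $\Sigma^{+}$ for the pseudoinverse and $\preceq$ for the semidefinite order. A correlation matrix is a positive semidefinite matrix with unit diagonal. Let $\clip_t(u)=\max\{-t,\min(t,u)\}$. Scalar functions act on vectors entrywise. Constants in $O(\cdot)$ are absolute.

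\section{Model and Algorithm}

The unknown vector $x\in\R^n$ belongs to a known set
\[
\cX=\{x\in\R^n:(x_1^2,\ldots,x_n^2)\in\cK\}.
\]
The main case is $\cK=[0,1]^n$, for which $\cX$ is the cube $[-1,1]^n$. A random design $\omega$ specifies a sample $S\subseteq[n]$, noise levels $\sigma_i\ge0$ for $i\in S$, a calibration matrix $A\in\R^{d\times n}$, a matrix $T\in\R^{d\times d}$ and a target vector $b\in\R^n$. We suppress their dependence on $\omega$. The learner sees $\omega$ and
\begin{equation}\label{model}
y_i=x_i+\sigma_i\xi_i\quad(i\in S),\qquad z=Ax+T\xi',
\end{equation}
where $\xi$ and $\xi'$ are noise vectors. The goal is to estimate $b\trans x$. The totals are exact when $T=0$. The model of \cite{cvv} is the noiseless case on the cube in which $A=0$ and $b\trans x$ is the mean over a subset. Estimating a vector $Bx$ in squared Euclidean loss is also covered, by taking $b$ to be a uniformly random row of $B$.

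An estimator is a family of Borel functions $f_\omega(y,z)$. The minimax risk is
\[
\Ropt=\inf_f\sup_{x\in\cX}\E\{f_\omega(y,z)-b\trans x\}^2.
\]
A linear estimator has the form $\sum_{i\in S}w_iy_i+\lambda\trans z$, where $w$ and $\lambda$ may depend arbitrarily on $\omega$. Such estimators are called semilinear in \cite{cvv}. An intercept does not help, since $\cX=-\cX$. Let $\Rlin$ be the minimax risk among linear estimators.

Extend $w$ by zero outside $S$, and put
\[
r=b-w-A\trans\lambda,\qquad \nu=\sum_{i\in S}\sigma_i^2w_i^2+\norm{T\trans\lambda}^2.
\]
For uncorrelated, centered noise of unit variance, the risk of the linear estimator at $x$ is $\E\{(r\trans x)^2+\nu\}$. The matrix $xx\trans$ lies in $\cE=\{\Sigma\succeq0:(\Sigma_{11},\ldots,\Sigma_{nn})\in\cK\}$. Hence $\Rlin\le V$, where
\begin{equation}\label{relax}
V=\min_{(w_\omega,\lambda_\omega)}\ \max_{\Sigma\in\cE}\ \E(r\trans\Sigma r+\nu).
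\end{equation}
Algorithm~\ref{alg} solves \eqref{relax} after dualizing the inner maximum. For the cube, a Schur complement turns it into a semidefinite program of size polynomial in $n$, $d$ and the number of values of $\omega$.

\begin{algorithm}[t]
\caption{Calibrated linear estimator}\label{alg}
\KwIn{The set $\cK$, the law of the design, and the data $(\omega,y,z)$.}
Over $\mu\in\R^n$ and the weights $(w,\lambda)$ of all possible designs, minimize $\max_{\tau\in\cK}\mu\trans\tau+\E\nu$ subject to $\E(rr\trans)\preceq\diag(\mu)$\;
Select the weights $(w,\lambda)$ of the realized design\;
\KwOut{$\sum_{i\in S}w_iy_i+\lambda\trans z$.}
\end{algorithm}

\section{Theoretical Guarantee}

We work under three assumptions.

\begin{assumption}\label{A1}
The set $\cK\subset[0,\infty)^n$ is compact and convex and contains a vector with positive entries. If $\tau\in\cK$ and $0\le\tau'\le\tau$ entrywise, then $\tau'\in\cK$.
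\end{assumption}

\begin{assumption}\label{A2}
The design $\omega$ takes finitely many values, and its law is known and does not depend on $x$.
\end{assumption}

\begin{assumption}\label{A3}
Given $\omega$, the entries of $\xi$ and $\xi'$ are independent standard normal variables.
\end{assumption}

Assumption~\ref{A1} describes the quadratically convex sets of \cite{dlm}. They include boxes, axis-parallel ellipsoids, $\ell_p$ balls with $p\ge2$, and their intersections. The positive vector gives strong duality for the inner maximum in \eqref{relax}. It also makes the objective coercive in $(r,\sigma\circ w,T\trans\lambda)$, so the minimum is attained. Thus Algorithm~\ref{alg} has worst-case risk at most $V$. Assumption~\ref{A2} allows any dependence among the sample, the totals and the target. Assumption~\ref{A3} is vacuous when $\sigma=0$ and $T=0$.

The first theorem compares the linear estimator with all estimators.

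\begin{theorem}\label{T1}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold and $d\ge1$. For every $q\in(0,1/2]$,
\[
\Ropt\le\Rlin\le V\le\frac{2(1+q^4/d)^3}{(1-q)^4}\,\ln\Big(1+\frac d{q^4}\Big)\,\Ropt.
\]
In particular, $V\le3.5\ln(1+4096d)\,\Ropt$ for all $d\ge1$, and
\[
V\le\{2\ln d+8\ln\ln d+O(1)\}\Ropt\qquad\text{as }d\to\infty.
\]
\end{theorem}

The two special cases take $q=1/8$ and $q=1/\ln d$. Only the totals are counted by $d$, and the number of individual observations is unrestricted. For bounded $d$ the factor is an absolute constant, in agreement with the conjecture of \cite{cvv} for $A=0$. We have not optimized that constant, since our subject is the growth in $d$. The next theorem shows that this growth is exact.

\begin{theorem}\label{T2}
For every sufficiently large $d$, there is a noiseless instance on the cube, with at most $d$ totals, such that
\[
\Rlin\ge\{2\ln d-O(\ln\ln d)\}\Ropt>0.
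\]
The matrix $A$ is nonrandom with entries in $\{0,1\}$. The sample consists of clusters drawn independently and uniformly, and the target is the value of one random unit.
\end{theorem}

Therefore, the supremum of $\Rlin/\Ropt$ over all instances with $d$ totals is
\[
2\ln d+O(\ln\ln d).
\]
The sample in Theorem~\ref{T2} has only $(\ln d)^{O(1)}$ units, but its randomness is essential. Call an instance \emph{fixed} if $S$ and $A$ are nonrandom, $\sigma=0$ and $T=0$. The target may still be random.

\begin{theorem}\label{T3}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold and that $d$ is sufficiently large. Every fixed instance satisfies
\[
\Rlin\le V\le\{\ln d+6\ln\ln d+O(1)\}\Ropt.
\]
Some fixed instance on the cube, with at most $d$ totals, satisfies $\Rlin\ge\{\ln d-O(\ln\ln d)\}\Ropt>0$.
\end{theorem}

The factor between the two theorems has a geometric source. Against fixed observations, an adversary can hide among the vertices of a simplex, whose squared circumradius is nearly twice its squared half-diameter. A small random sample distinguishes these vertices.

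\section{Examples}

\textit{Imputation with known column means}. Let $x$ be an $n_1\times n_2$ matrix with entries in $[-1,1]$. Its entries are observed with Gaussian noise under any known random pattern, its column means are known, and the loss is the squared Frobenius norm. Here $d=n_2$. Linear imputation is within a factor $O(\ln(n_2+1))$ of minimax for every number of rows.

\textit{Label proportions}. Let $x\in[-1,1]^n$ be the real-valued labels of a data set. The learner sees the mean label of each of $d$ possibly overlapping bags, as well as some individual labels. The bags may be random. Theorem~\ref{T1} applies, and the instance of Theorem~\ref{T2} is of this form.

\textit{Linear inverse problems}. Suppose that we observe $Cx+\xi$, and that $H=C\trans C$ is a nonnegative diagonal matrix plus a positive semidefinite matrix of rank at most $d$. This experiment and a suitable instance of \eqref{model} both have a linear sufficient statistic with law $N(Hx,H)$. Conditioning on that statistic preserves linearity, so Theorem~\ref{T1} applies to any quadratic loss. This connects the constant factor of \cite{dlm} for diagonal $H$ with the logarithmic factor of \cite{jn1} for general $H$.

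\textit{Quadratic maximization}. For $Q\succeq0$, let ${\rm OPT}$ be the maximum of $x\trans Qx$ subject to $\norm x_\infty\le1$ and $Ax=0$. Take $S=\emptyset$ and $\E bb\trans=Q$. By \eqref{kernel} below, the semidefinite relaxation of this problem has value at most $V$. Jung's theorem gives $\Ropt\le2\,{\rm OPT}$. By Theorem~\ref{T3}, the relaxation is tight within a factor $2\ln d+O(\ln\ln d)$, whereas the general bound of \cite{nrt} is of order $\ln n$.

\section{Conclusion}

With $d$ known totals, linear estimators lose at most a factor $(2+o(1))\ln d$ in worst-case mean squared error, and this factor is attained. For fixed noiseless observations the sharp factor is $(1+o(1))\ln d$. The results concern designs that do not depend on the data. They do not cover totals that are requested after the sampled values have been seen.

\newpage
\appendix
\numberwithin{equation}{section}
\section*{Appendix}
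The proofs are arranged in five sections.
\begin{itemize}
\item Section~\ref{SA} lists standard facts and reduces the upper bounds to the cube.
\item Sections~\ref{SB}, \ref{SC} and~\ref{SD} prove Theorems~\ref{T1}, \ref{T2} and~\ref{T3}.
\item Section~\ref{SE} proves the lemmas used along the way.
\end{itemize}

\section{PRELIMINARY}\label{SA}

By the Schur product theorem, entrywise multiplication by a positive semidefinite matrix preserves the order $\preceq$. If $\Sigma\succeq0$ and $h\in\range\Sigma$, then
\begin{equation}\label{rankone}
hh\trans\preceq(h\trans\Sigma^+h)\,\Sigma.
\end{equation}
For such $h$, for $g\sim N(0,\Sigma)$ and for a Lipschitz function $F$, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E\{F(g)\,h\trans\Sigma^+g\}=\E\,\partial_hF(g).
\end{equation}
A standard normal variable $Z$ satisfies $\PP(|Z|>t)\le e^{-t^2/2}$. For $N\ge3$ independent copies, put $\gamma_N=\E\max_lZ_l$. Then $\gamma_N^2=2\ln N-O(\ln\ln N)$ and $\E\max_l|Z_l|^3=O(\ln^{3/2}N)$.

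We also use Hoeffding's inequality and the following results.
\begin{itemize}
\item \emph{Sudakov--Fernique} \cite{vershynin}. If $\theta_1,\ldots,\theta_N\in\R^m$ have pairwise distances at least $D$ and $g\sim N(0,I_m)$, then $\E\max_l\ip g{\theta_l}\ge D\gamma_N/\sqrt2$.
\item \emph{Jung}. A Euclidean set of diameter $D$ lies in a ball of radius $D/\sqrt2$.
\item \emph{Ramsey} \cite{es}. A graph on $\binom{N+L-2}{L-1}$ vertices has a clique of size $L$ or an independent set of size $N$.
\item \emph{Auerbach}. A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
\end{itemize}

For one value of the design, define
\begin{equation}\label{vdef}
v_\omega(\Sigma)=\min_{w,\lambda}\,(r\trans\Sigma r+\nu).
\end{equation}
The objective in \eqref{relax} is convex in the weights and affine in $\Sigma$, and $\cE$ is compact and convex. By the minimax theorem,
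\begin{equation}\label{dual}
V=\max_{\Sigma\in\cE}\E\,v_\omega(\Sigma).
\end{equation}
Let $\Sigma$ be a maximizer. The set $\cX$ contains the box with half-widths $\Sigma_{ii}^{1/2}$. Restricting $x$ to this box does not increase $\Ropt$, and it leaves $V$ unchanged by \eqref{dual}. Deleting the coordinates with $\Sigma_{ii}=0$ and rescaling the others preserves the form of \eqref{model}. If none remains, then $V=0$. In proving upper bounds on $V$, we may therefore assume that
\begin{equation}\label{cube}
\cX=[-1,1]^n,\qquad V=\E\,v_\omega(\Sigma)\ \text{ for a correlation matrix }\Sigma.
\end{equation}

\section{PROOF OF THEOREM 1}\label{SB}

\begin{proof}
Assume \eqref{cube}. We construct a bounded prior that depends only on $\Sigma$, $d$ and $q$. For each design, we then find a perturbation that moves the target and leaves the observations unchanged.

\medskip
\emph{Step 1: the prior.} Put $\varepsilon=q^4/d$, and choose $t$ such that $\PP(|Z|>t)=\varepsilon/(1+\varepsilon)$. Since $\varepsilon\le1/16$,
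\begin{equation}\label{tbound}
1\le t^2\le2\ln(1+1/\varepsilon).
\end{equation}
Let $\varphi=(1+\varepsilon)\clip_t$. Then $\varphi'(Z)$ has mean $1$ and variance $\varepsilon$.

Set $\Sigma_0=\Sigma$. Given a correlation matrix $\Sigma_k$, let $g_k\sim N(0,\Sigma_k)$ be independent of the earlier layers, and define
\begin{equation}\label{layers}
\chi_k=\varphi'(g_k),\qquad C_k=\varepsilon^{-1}{\rm Cov}(\chi_k),\qquad\Sigma_{k+1}=C_k\circ\Sigma_k.
\end{equation}
Both $C_k$ and $\Sigma_{k+1}$ are nonrandom correlation matrices. Let
\[
X=\sum_{k\ge0}q^k\varphi(g_k),\qquad\text{so that}\qquad\norm X_\infty\le\rho:=\frac{(1+\varepsilon)t}{1-q}.
\]
Fix any $(S,\sigma,A,T,b)$, and let $v$ be the corresponding value of \eqref{vdef}. We will show that every Borel function $f$ satisfies
\begin{equation}\label{bayes}
\E F^2\ge\frac{(1-q)^2}{1+\varepsilon}\,v,\qquad F=b\trans X-f(X_S+\sigma\circ\xi,\ AX+T\xi').
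\end{equation}
We may suppose that $v>0$ and $\E F^2<\infty$. Smooth compactly supported functions are dense in $L^2$ of the law of the observations, so it suffices to treat such $f$.

\medskip
\emph{Step 2: the perturbation.} Let $S_+=\{i\in S:\sigma_i>0\}$ and $I(h)=\sum_{i\in S_+}h_i^2/\sigma_i^2$. Define Hilbert spaces
\begin{equation}\label{hilbert}
H_k=\{h\in\range\Sigma_k:h_i=0\text{ for }i\in S\setminus S_+\},\qquad
\norm h_{H_k}^2=q^{-2k}h\trans\Sigma_k^+h+I(h).
\end{equation}
Let $\Pi_k$ be the orthogonal projection of $H_k$ onto the orthogonal complement of $H_k\cap\ker A$. It has rank at most $d$, and $A\Pi_ku=Au$ for all $u\in H_k$.

Take optimal weights $(w,\lambda)$ in \eqref{vdef}, and put $h_0=\Sigma r$ and $\eta=T\trans\lambda$. The normal equations are
\[
h_{0,i}=\sigma_i^2w_i\quad(i\in S),\qquad Ah_0=T\eta.
\]
Hence $h_0\in H_0$. Since $b=r+w+A\trans\lambda$, they also give
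\begin{equation}\label{hzero}
b\trans h_0=v=\norm{h_0}_{H_0}^2+\norm\eta^2.
\end{equation}

Moving $g_k$ in the direction $q^{-k}h$ moves $X$ in the direction $\chi_k\circ h$, which differs from $h$ by $(1-\chi_k)\circ h$. We let the next layer supply the part of this difference that is visible to $A$:
\[
h_{k+1}=\Pi_{k+1}\{(1-\chi_k)\circ h_k\}.
\]
The vector $h_k$ is a function of $g_0,\ldots,g_{k-1}$ taking finitely many values, so it is independent of $\chi_k$. Lemma~\ref{contract}, applied conditionally on $h_k$, shows that the recursion is defined almost surely and that
\begin{equation}\label{decay}
\E h_k=0\quad(k\ge1),\qquad\E\norm{h_k}_{H_k}^2\le q^{2k}\norm{h_0}_{H_0}^2.
\end{equation}
For $J\ge1$, let $\Delta=\sum_{k<J}\chi_k\circ h_k$. We have $A(\chi_k\circ h_k)=Ah_k-Ah_{k+1}$, and therefore
\begin{equation}\label{delta}
\E\Delta=h_0,\qquad A\Delta=T\eta-Ah_J,\qquad\Delta_i=0\quad(i\in S\setminus S_+).
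\end{equation}

\medskip
\emph{Step 3: integration by parts.} Define
\[
U=\sum_{k<J}q^{-k}h_k\trans\Sigma_k^+g_k-\sum_{i\in S_+}\frac{\Delta_i}{\sigma_i}\,\xi_i-\eta\trans\xi'.
\]
Its terms correspond to moving $g_k$ along $q^{-k}h_k$, $\xi_i$ along $-\Delta_i/\sigma_i$, and $\xi'$ along $-\eta$. No direction depends on the variable that it moves. We can thus apply \eqref{ibp} to each term, conditionally on all other variables. The chain rule holds almost surely, because no coordinate of any $g_k$ has an atom at $\pm t$.

By \eqref{delta}, the total derivative of $X$ is $\Delta$, that of $X_S+\sigma\circ\xi$ is zero, and that of $AX+T\xi'$ is $-Ah_J$. Together with \eqref{hzero}, this gives
\[
\E(FU)=v+\E\{(\nabla_zf)\trans Ah_J\}.
\]
The gradient of $f$ is bounded. Taking traces in \eqref{rankone} gives $\norm{h_J}^2\le n\norm{h_J}_{H_J}^2$. Hence $\E(FU)\to v$ as $J\to\infty$, by \eqref{decay}.

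The terms of $U$ are martingale differences in the order written. Put $\alpha_k^2=q^{-2k}\E h_k\trans\Sigma_k^+h_k$ and $\beta_k^2=\E I(h_k)$. Since $\E I(\chi_k\circ h_k)=(1+\varepsilon)\beta_k^2$, Minkowski's inequality yields
\begin{align*}
\E U^2&=\sum_{k<J}\alpha_k^2+\E I(\Delta)+\norm\eta^2\\
&\le\Big(\sum_{k<J}\alpha_k\Big)^2+(1+\varepsilon)\Big(\sum_{k<J}\beta_k\Big)^2+\norm\eta^2\\
&\le(1+\varepsilon)\Big(\sum_{k<J}\sqrt{\alpha_k^2+\beta_k^2}\Big)^2+\norm\eta^2
\ \le\ \frac{1+\varepsilon}{(1-q)^2}\,v.
\end{align*}
The last step uses \eqref{decay} and \eqref{hzero}. Applying the Cauchy--Schwarz inequality to $\E(FU)$ and letting $J\to\infty$ proves \eqref{bayes}.

\medskip
\emph{Step 4: rescaling.} Draw $x=X/\rho\in[-1,1]^n$ independently of the design. Then $(\rho y,\rho z)$ is an observation of $X$ with noise parameters $(\rho\sigma,\rho T)$. Since $\rho\ge1$, the value of \eqref{vdef} for these parameters is at least $v_\omega(\Sigma)$. Apply \eqref{bayes} for each $\omega$ and average. Every estimator then has Bayes risk at least
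\[
\frac{(1-q)^2}{(1+\varepsilon)\rho^2}\,V=\frac{(1-q)^4}{(1+\varepsilon)^3t^2}\,V.
\]
This is a lower bound on $\Ropt$, and \eqref{tbound} completes the proof.
\end{proof}

\section{PROOF OF THEOREM 2}\label{SC}

\begin{proof}
Set
\begin{equation}\label{params}
L=\lceil\ln d\rceil,\quad m=L^{24},\quad K=L^{11},\quad N=\lfloor(d-m)/m^6\rfloor,\quad n_0=Nm^6.
\end{equation}
Then $\ln N\le L$ and $\gamma_N^2=2L-O(\ln L)$. Take $a_1,\ldots,a_{n_0}\in\{\pm1\}^m$ from Lemma~\ref{signs}.

\medskip
\emph{Step 1: the instance.} The population has $2m$ reference units $(j,+1)$ and $(j,-1)$, for $j\in[m]$, and $n_0$ clusters of $K$ further units each. The totals of the following $m+n_0\le d$ groups are known:
\begin{itemize}
\item for each $j$, the pair $\{(j,+1),(j,-1)\}$;
\item for each $i$, cluster $i$ together with the units $(j,-a_{ij})$, $j\in[m]$.
\end{itemize}
The sample consists of $s=L^7$ clusters, drawn uniformly with replacement. The target is $x_{(j,+1)}$ for an independent uniform $j\in[m]$.

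Put $\theta_j=x_{(j,+1)}/K$, and let $\bar x_i$ be the mean of cluster $i$. An estimator amounts to an estimator $\hat\theta$ of $\theta$, and its risk is $(K^2/m)\E\norm{\hat\theta-\theta}^2$. We omit the common factor $K^2/m$.

If $z_j$ denotes the total of pair $j$, then the total of the group containing cluster $i$ is
\[
K\bar x_i-K\ip{a_i}\theta+\sum_{j:a_{ij}=1}z_j.
\]
Thus the totals determine $o_i=\bar x_i-\ip{a_i}\theta$ for every $i$.

\medskip
\emph{Step 2: linear estimators.} For a linear estimator, $\theta-\hat\theta=Mx$, where the matrix $M$ depends on the sample. Let $\beta^2=\sup_{\norm x_\infty\le1}\E\norm{Mx}^2$.

Let $u_j$ equal $a_{ij}$ on cluster $i$, for each $i$, and zero on the reference units. Let $u_j'$ equal $\pm1$ at $(j,\pm1)$ and zero elsewhere. The vector $\sum_j\theta_j(u_j+Ku_j')$ has parameter $\theta$, and all its totals vanish. It also vanishes on the sample if $\theta$ is orthogonal to the sampled $a_i$. Therefore, the map $\theta\mapsto M\sum_j\theta_j(u_j+Ku_j')$ is the identity on a subspace of dimension at least $m-s$. Its squared Frobenius norm satisfies
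\[
\sum_j\norm{M(u_j+Ku_j')}^2\ge m-s.
\]
Each $u_j$ lies in the cube, so $\sum_j\E\norm{Mu_j}^2\le m\beta^2$. Every signed sum of the $u_j'$ lies in the cube, and averaging over the signs gives $\sum_j\E\norm{Mu_j'}^2\le\beta^2$. By Minkowski's inequality,
\begin{equation}\label{linlower}
\beta\ge\frac{\sqrt{m-s}}{\sqrt m+K}=1-O(1/L).
\end{equation}

\medskip
\emph{Step 3: a nonlinear estimator.} Round $o_i$ down to a multiple $\tilde o_i$ of $1/m$, and put
\[
\Theta=\{\theta'\in[-1/K,1/K]^m:|\tilde o_i+\ip{a_i}{\theta'}|\le1+1/m\text{ for all }i\}.
\]
This convex set contains $\theta$ and is determined by the totals. Only finitely many such sets occur, so the choices below are measurable. For $\theta',\theta''\in\Theta$,
\begin{equation}\label{width}
\max_i|\ip{a_i}{\theta'-\theta''}|\le2+2/m<2+1/L.
\end{equation}
Let $D=\sqrt2(1+1/L)/\gamma_N$. By \eqref{width} and Lemma~\ref{signs}(b), $\Theta$ does not contain $N$ points with pairwise distances greater than $D$. Lemma~\ref{cover} gives a set $\cC\subset\Theta$, depending only on $\Theta$, such that $\ln|\cC|\le L^3$ and
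\[
\min_{c\in\cC}\norm{\theta-c}^2\le\frac{D^2}2\Big\{1+O\Big(\frac{\ln L}L\Big)\Big\}=\frac{1+O(\ln L/L)}{2L}.
\]

For each sampled cluster we know $\ip{a_i}\theta=\bar x_i-o_i$. Choose $\hat\theta\in\cC$ to minimize the sample average of $\ip{a_i}{\theta-c}^2$. These variables lie in $[0,9]$ by \eqref{width}. By Hoeffding's inequality and a union bound, the expected largest deviation of the sample averages from their means is
\[
O\big(\sqrt{\ln(2|\cC|)/s}\big)=O(L^{-2}).
\]
By Lemma~\ref{signs}(a), each mean is within $L^{-2}$ of $\norm{\theta-c}^2$. Consequently, for every $x$ in the cube,
\[
\E\norm{\hat\theta-\theta}^2\le\frac{1+O(\ln L/L)}{2L}.
\]
Comparison with \eqref{linlower} gives $\Rlin\ge\{2L-O(\ln L)\}\Ropt$. Finally, $\Rlin>0$, so $\Ropt>0$ by Theorem~\ref{T1}.
\end{proof}

\section{PROOF OF THEOREM 3}\label{SD}

\begin{proof}
\emph{Lower bound.} Use the instance of Section~\ref{SC} with $s=0$. The bound \eqref{linlower} still holds. By \eqref{width} and Lemma~\ref{signs}(c), the diameter of $\Theta$ is at most $2(1+1/L)/\gamma_N$. By Jung's theorem, the center of a smallest ball containing $\Theta$ has squared error at most
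\[
\frac{2(1+1/L)^2}{\gamma_N^2}=\frac{1+O(\ln L/L)}L.
\]
Hence $\Rlin\ge\{L-O(\ln L)\}\Ropt$, and $\Ropt>0$ as before.

\medskip
\emph{Upper bound.} Assume \eqref{cube}. Let $W=\{x:x_S=0,\ Ax=0\}$ and $\norm x_Q^2=x\trans\E(bb\trans)x$. On $W$ we have $b\trans u=r\trans u$ for any weights. Using the optimal weights in \eqref{relax}, we see that every random vector $u\in W$ satisfies
\begin{equation}\label{kernel}
\E\norm u_Q^2\le V\max_i\E u_i^2.
\end{equation}

Draw $g^\circ\sim N(0,\Sigma)$ and set $g=g^\circ-\E(g^\circ\mid g^\circ_S,Ag^\circ)$. This centered Gaussian vector lies in $W$, and its coordinates have variance at most one. For each value of $b$, the variance of $b\trans g$ is $v_\omega(\Sigma)$. Hence $\E\norm g_Q^2=V$.

Let $L=\lceil\ln d\rceil$ and $t=\sqrt{\ln(dL^6)}$, and take independent copies $g_1,\ldots,g_L$ of $g$. Define
\[
c_i=\tfrac12\big(\max_lg_{l,i}+\min_lg_{l,i}\big),\qquad e_l=g_l-c-\clip_t(g_l-c).
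\]
These vectors vanish on $S$. For $u\ge0$, the event $|e_{l,i}|>u$ requires $(g_{l',i}-g_{l'',i})/2>t+u$ for some $l'$ and $l''$. Thus $\PP(|e_{l,i}|>u)\le L^2e^{-t^2-u^2}$, and integration gives
\begin{equation}\label{resid}
\max\{\E|e_{l,i}|,\ \E e_{l,i}^2\}\le1/(dL^4).
\end{equation}

Next we repair the totals. Restrict the rows of $A$ to the complement of $S$, and equip their span with the $\ell_1$ norm. Let $\alpha_1,\ldots,\alpha_{d'}$ be an Auerbach basis of this space, where $d'\le d$. By the Hahn--Banach theorem, its coordinate functionals are represented by vectors $\pi_j$ with $\norm{\pi_j}_\infty=1$. Extend all these vectors by zero on $S$, and put
\[
u_l=\sum_j\ip{\alpha_j}{e_l}\pi_j.
\]
Then $e_l-u_l\in W$, and $\E\norm{u_l}_\infty\le L^{-4}$ by \eqref{resid}. By Markov's inequality, the event $\cG=\{\max_l\norm{u_l}_\infty\le1/L\}$ has probability at least $1-L^{-2}$.

On $\cG$, the points
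\[
x_l=\frac{g_l-c-(e_l-u_l)}{t+1/L},\qquad l\in[L],
\]
lie in the cube and produce identical observations. For a tuple with average $\bar x$, let $\mathcal N(x)^2=L^{-1}\sum_l\norm{x_l-\bar x}_Q^2$. This defines a seminorm that is unchanged by a common translation. The uniform prior on the points $x_l$ gives $\Ropt\ge\mathcal N(x)^2$ on $\cG$. By Minkowski's inequality,
\[
(t+1/L)\sqrt{\Ropt}\ge\big[\E\{1_\cG\,\mathcal N(g)^2\}\big]^{1/2}-\big[\E\{1_\cG\,\mathcal N(e-u)^2\}\big]^{1/2}.
\]
The variable $\mathcal N(g)^2$ is a nonnegative Gaussian quadratic form with mean $(1-1/L)V$. Its second moment is at most three times its squared mean. By the Cauchy--Schwarz inequality, the first expectation is at least $(1-\sqrt3/L)(1-1/L)V$.

Each coordinate of $1_\cG(e_l-u_l)$ has second moment at most $4/L^2$. By \eqref{kernel}, the second expectation is at most $4V/L^2$. It follows that
\[
V\le\{1+O(1/L)\}(t+1/L)^2\Ropt=\{\ln d+6\ln\ln d+O(1)\}\Ropt.\qedhere
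\]
\end{proof}

\section{AUXILIARY LEMMAS}\label{SE}

The first lemma is the only place where the number of totals enters the proof of Theorem~\ref{T1}.

\begin{lemma}\label{contract}
Use the notation of \eqref{layers} and \eqref{hilbert}. For a nonrandom $h\in H_k$, let $u=(1-\chi_k)\circ h$. Then $u\in H_{k+1}$ almost surely, $\E u=0$, and
\[
\E\norm{\Pi_{k+1}u}_{H_{k+1}}^2\le q^2\norm h_{H_k}^2.
\]
\end{lemma}

\begin{proof}
The entries of $\chi_k$ have mean one, so $\E u=0$. Put $a=h\trans\Sigma_k^+h$. By \eqref{rankone} and the Schur product theorem,
\[
\E uu\trans=\varepsilon\,C_k\circ(hh\trans)\preceq\varepsilon a\,\Sigma_{k+1}.
\]
Thus $u\in\range\Sigma_{k+1}$ almost surely. Since $u$ vanishes wherever $h$ does, $u\in H_{k+1}$.

For $e\in H_{k+1}$, we have
\[
\ip eu_{H_{k+1}}=q^{-2k-2}e\trans\Sigma_{k+1}^+u+\sum_{i\in S_+}e_iu_i/\sigma_i^2.
\]
By the covariance bound, the first term has $L^2$ norm at most
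\[
\frac{\sqrt\varepsilon}q\,\big(q^{-2k}a\big)^{1/2}\big(q^{-2k-2}e\trans\Sigma_{k+1}^+e\big)^{1/2}.
\]
By Minkowski's inequality, the second has $L^2$ norm at most
\[
\sqrt\varepsilon\sum_{i\in S_+}|e_ih_i|/\sigma_i^2\le\sqrt{\varepsilon I(h)I(e)}.
\]
Adding the two bounds and applying the Cauchy--Schwarz inequality gives
\[
\E\ip eu_{H_{k+1}}^2\le\varepsilon q^{-2}\norm h_{H_k}^2\norm e_{H_{k+1}}^2.
\]
Sum over an orthonormal basis of the range of $\Pi_{k+1}$. It has at most $d$ elements, and $d\varepsilon q^{-2}=q^2$.
\end{proof}

The next lemma gives the radius in Jung's theorem under a packing condition, at the price of using many balls.

\begin{lemma}\label{cover}
Let $N,L\ge2$ be integers and $D>0$. Let $\Theta\subset\R^m$ be a nonempty convex set that does not contain $N$ points with pairwise distances greater than $D$. Then $\Theta$ is covered by at most $N^{L^2}$ balls with centers in $\Theta$ and radius $r_0$, where
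\[
r_0^2=\frac{D^2}2\cdot\frac{L-1}{\sum_{l=2}^L(1-1/l)}=\frac{D^2}2\Big\{1+O\Big(\frac{\ln L}L\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Start with any point of $\Theta$. As long as possible, select another point of $\Theta$ whose distance from the average of every nonempty set of at most $L-1$ earlier points exceeds $r_0$.

Suppose that $M_0=\binom{N+L-2}{L-1}\le N^{L-1}$ points are selected. By Ramsey's theorem, $L$ of them have pairwise distances at most $D$. Write them as $p_1,\ldots,p_L$ in order of selection, and let $\bar p_l$ be the average of the first $l$. The updating formula for a sum of squares gives
\[
\sum_{l=2}^L\Big(1-\frac1l\Big)\norm{p_l-\bar p_{l-1}}^2=\sum_{l=1}^L\norm{p_l-\bar p_L}^2=\frac1L\sum_{l<l'}\norm{p_l-p_{l'}}^2\le\frac{(L-1)D^2}2.
\]
The selection rule makes the left side strictly larger than $(L-1)D^2/2$, a contradiction. So the selection stops with fewer than $M_0$ points. The averages of at most $L-1$ of these points are the required centers, and there are at most $M_0^{L-1}\le N^{L^2}$ of them.
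\end{proof}

The following comparison is the standard Lindeberg argument for a smoothed maximum; see \cite{chatterjee}.

\begin{lemma}\label{lindeberg}
Let $N\ge2$, and let $X_1,\ldots,X_m,Y_1,\ldots,Y_m$ be independent centered vectors in $\R^N$ with ${\rm Cov}(X_j)={\rm Cov}(Y_j)$. Put $B=\sum_j\E(\norm{X_j}_\infty^3+\norm{Y_j}_\infty^3)$. Then
\[
\Big|\E\max_l\sum_jX_{j,l}-\E\max_l\sum_jY_{j,l}\Big|\le3(\ln N)^{2/3}B^{1/3}.
\]
\end{lemma}

\begin{proof}
We may assume $0<B<\infty$. The function $\Psi(u)=\kappa^{-1}\ln\sum_le^{\kappa u_l}$ lies between $\max_lu_l$ and $\max_lu_l+\kappa^{-1}\ln N$. Its third derivative in a direction $h$ is $\kappa^2$ times a third central moment of the entries of $h$, so it has absolute value at most $8\kappa^2\norm h_\infty^3$. Replace $X_j$ by $Y_j$ one index at a time. The Taylor terms up to order two have equal expectations, so the total error is at most $\kappa^{-1}\ln N+4\kappa^2B/3$. Take $\kappa=(\ln N/B)^{1/3}$.
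\end{proof}

\begin{lemma}\label{signs}
For the parameters \eqref{params} and sufficiently large $d$, there are $a_1,\ldots,a_{n_0}\in\{\pm1\}^m$ with the following properties.
\begin{itemize}
\item[(a)] If $\norm u_\infty\le1$, then $\big|n_0^{-1}\sum_i\ip{a_i}u^2-\norm u^2\big|\le L^{-2}$.
\item[(b)] If $\theta_1,\ldots,\theta_N\in[-1/K,1/K]^m$ have pairwise distances at least $D$, then
\[
\max_{i,l,l'}\ip{a_i}{\theta_l-\theta_{l'}}\ge\sqrt2D\gamma_N-1/L.
\]
\item[(c)] If $\norm u_\infty\le2/K$, then $\max_i\ip{a_i}u\ge\gamma_N\norm u-1/L$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose all signs independently and uniformly. We show that each property holds with probability tending to one.

For (a), the matrix $n_0^{-1}\sum_ia_ia_i\trans$ has unit diagonal. It suffices that its other entries have absolute value at most $(mL)^{-2}$. By Hoeffding's inequality, this fails with probability at most $2m^2\exp\{-Nm^2/(2L^4)\}$.

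For (b) and (c), use the grid of mesh $m^{-2}$ in $[-1,1]^m$. It has at most $(3m^2)^m$ points. Rounding a vector to the grid changes its inner product with any sign vector by at most $1/m$.

For an $N$-tuple of grid points, the variables $\max_{l,l'}\ip{a_i}{\theta_l-\theta_{l'}}$ lie in $[0,2m]$. Their average over $i$ falls more than $1/m$ below its mean with probability at most $e^{-Nm^2/2}$. A union bound over $(3m^2)^{mN}$ tuples, followed by rounding, shows that with probability tending to one every tuple in $[-1,1]^m$ satisfies
\[
\max_{i,l,l'}\ip{a_i}{\theta_l-\theta_{l'}}\ge2\,\E\max_l\ip a{\theta_l}-5/m,
\]
where $a$ is a fresh uniform sign vector. For the tuples in (b), Lemma~\ref{lindeberg} replaces $a$ by a standard Gaussian vector with error $O(L^{2/3}m^{1/3}/K)=O(L^{-7/3})$. The Sudakov--Fernique inequality then gives (b).

For (c), divide the $a_i$ into $m^6$ batches of size $N$. For a grid point $u$, the batch maxima of $\ip{a_i}u$ are independent and lie in $[-m,m]$. Their average falls more than $1/m$ below its mean with probability at most $e^{-m^2/2}$. After a union bound and rounding, with probability tending to one every $u\in[-1,1]^m$ satisfies
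\[
\max_i\ip{a_i}u\ge\E\max_{l\le N}\ip{a_l'}u-3/m,
\]
where the $a_l'$ are fresh independent sign vectors. Apply Lemma~\ref{lindeberg} to $X_j=u_j(a'_{lj})_{l\le N}$ and its Gaussian counterpart. If $\norm u_\infty\le2/K$, then $B=O(mK^{-3}L^{3/2})$, so the error is $O(L^{-11/6})$. The Gaussian expected maximum is $\gamma_N\norm u$, which proves (c).
\end{proof}

\end{document}
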